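\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Z}{\mathbf{Z}}\newcommand{\Qb}{\bar{\mathbf{Q}}}
\newcommand{\Sig}{\mathbf{\Sigma}}\newcommand{\bPsi}{\mathbf{\Psi}}\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bmm}{\mathbf{m}}
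\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\by}{\mathbf{y}}
\newcommand{\ups}{\boldsymbol{\upsilon}}\newcommand{\hups}{\hat{\boldsymbol{\upsilon}}}
\newcommand{\bl}{\boldsymbol{\ell}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hx}[1]{\hat{\xi}^{(#1)}}\newcommand{\dx}[1]{\xi^{(#1)}}

\begin{document}

\title{Uniform performance analysis of large mean-variance portfolios under data-driven sample weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large mean-variance portfolios built from a weighted and shrunk sample covariance matrix when the weights are chosen after seeing the data. Rubio, Mestre and Palomar gave deterministic equivalents and consistent estimators of the out-of-sample performance for one nonrandom weight vector. We prove finite-sample versions of both results that hold uniformly over an arbitrary class of bounded weight vectors. With $N$ observations, the error due to the covariance weights is at most a constant times $N^{-1/2}+N^{-1}\E\sup_{\bt}\bl^T\bt$, where $\bt$ ranges over the class and $\bl$ has independent Laplace entries. For Gaussian returns this order is exact for every class. No other deterministic approximation does better, and in the minimax sense no other estimator of the realized risk does better. Uniform consistency therefore holds if and only if the metric entropy of the class is $o(N)$. Optimizing over all monotone memory profiles preserves the rate $N^{-1/2}$, whereas discarding $k$ freely chosen observations costs $(k/N)\log(eN/k)$.
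\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A mean-variance portfolio \cite{M52} has to be built from estimated moments. When the number $M$ of assets is comparable to the number $N$ of observations, its realized risk can be far from its in-sample risk. Two common remedies are to shrink the sample covariance matrix towards a target \cite{LW04} and to weight the observations unequally. Rubio, Mestre and Palomar \cite{RMP} analyzed the two together. They reduced the out-of-sample performance to six forms in the resolvent of the weighted sample covariance matrix. For Gaussian returns, they found deterministic equivalents of these forms (their Theorem 1) and consistent estimators of the two that determine the realized risk (their Theorem 2). They then proposed to select the weights and the shrinkage intensity by optimizing the estimated performance.

The two theorems do not cover this last step, because they concern one nonrandom weight vector. Optimized weights depend on the sample and may have as many free parameters as there are observations. The simulations in \cite{RMP} do show a loss of accuracy after calibration. To control this loss one needs an approximation that holds for all candidate weights at once.

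Later work has strengthened the analysis in other directions. For nonrandom weights, El Karoui and K\"osters \cite{EK11} studied these forms beyond the Gaussian case, and \cite{RMH12} proved a central limit theorem for the related diagonally loaded beamformer. For equal weights, estimators of the out-of-sample variance and Sharpe ratio are developed in \cite{BPT22,MCW24}. Quantitative equivalents are available from anisotropic local laws \cite{KY17,MM26}, from dimension-free analyses \cite{CM22,MS24} and from concentration of measure \cite{LC18,L21}. Stark and D\"ornemann \cite{SD26} obtain the rate $N^{-1/2}$ for forms with one or two resolvents, with equal weights and only four moments. Where these results are uniform, as in the theory of generalized cross-validation \cite{PWRT21}, they are uniform over a fixed number of scalar parameters.

Some particular data-dependent weights have also been treated. Tyler's weights are analyzed in \cite{YCM15}. In \cite{YMS27}, the weight of an observation in the sample mean may depend on that observation. The worst-case effect on least squares of removing $k$ observations is studied in \cite{AFN25}. To our knowledge, no earlier result determines for which classes of weights the equivalents hold uniformly, or at what rate.

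\subsection{Contributions and structure of the work}

We answer both questions. Let $\bl$ have i.i.d. Laplace entries, and attach to a class of weight vectors $\bt$ the number
\[
\kappa_0=\frac{1}{\sqrt N}+\frac1N\,\E\sup_{\bt}\bl^T\bt .
\]
We first show that the equivalents and estimators of \cite{RMP} hold uniformly over the class with error $O(\kappa_0)$, plus a similar term if the weights of the sample mean vary separately. The bounds have no logarithmic loss. They allow $M\gg N$ and non-Gaussian returns with dependent coordinates. They also give an oracle inequality for the calibration proposed in \cite{RMP}.

We then prove matching lower bounds for each individual class. They apply to every deterministic approximation and to every estimator. When $\kappa_0$ does not vanish, the loss of uniform consistency therefore cannot be repaired by a better bias correction.

The upper bounds follow the known strategy of estimating increments and applying Talagrand's theorems \cite{T94,T14}; see \cite{LMPV17} for its use with random matrices. The new step is an increment bound for resolvent forms as functions of the weights. The lower bounds reduce the problem, by Schur complements, to a diagonal Gaussian chaos.

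Section \ref{sec:model} gives the model and Section \ref{sec:main} the results. Section \ref{sec:ex} evaluates the rate for usual weighting schemes, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Data model and problem formulation}\label{sec:model}

\subsection{Weighted sampling and shrinkage estimation}

We observe independent return vectors\footnote{\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The $\be_n$ are the canonical basis vectors. The vectors $\bg,\tilde\bg$ are independent standard Gaussian, of the dimension required by the context, and $\bl$ has i.i.d. entries with density $e^{-|x|}/2$. Transposition never includes conjugation. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the constant $K$ of Section \ref{sec:main} and may change between occurrences. We write $a\simeq b$ for $cb\le a\le Cb$.} $\by_1,\dots,\by_N\in\mathbb R^M$ with mean $\bmu$ and covariance matrix $\Sig$. Fix a positive definite target $\Sig_0$. A parameter $\theta=(\bt,\bmm,\alpha)$ consists of covariance weights $\bt\in[0,\infty)^N$, mean weights $\bmm\in\mathbb R^N$ and a shrinkage level $\alpha>0$. It defines
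\[
\hat\bmu=\frac1N\sum_{n=1}^N m_n\by_n,\qquad
\hat\Sig=\frac1N\sum_{n=1}^N t_n(\by_n-\hat\bmu)(\by_n-\hat\bmu)^T+\alpha\Sig_0 .
\]
The global minimum variance portfolio (GMVP) is proportional to $\hat\Sig^{-1}\mathbf 1_M$, and the tangency portfolio to $\hat\Sig^{-1}\hat\bmu$.

Let $\R=\Sig_0^{-1/2}\Sig\Sig_0^{-1/2}$, and let $\A$ be the $M\times N$ matrix with columns $\ba_n=N^{-1/2}\Sig_0^{-1/2}(\by_n-\bmu)$. Put
\[
\T=\operatorname{diag}(\bt),\qquad \bS=\A\T\A^T,\qquad \Q=(\bS+\alpha\I)^{-1},\qquad \hups=N^{-1/2}\A\bmm .
\]
For a nonrandom $\ups\in\mathbb R^M$, the six forms of \cite{RMP} are the following functions of $\theta$:
\begin{align*}
\hx1&=\ups^T\Q\ups,&\hx2&=\ups^T\Q\hups,&\hx3&=\hups^T\Q\hups,\\
\hx4&=\ups^T\Q\R\Q\ups,&\hx5&=\ups^T\Q\R\Q\hups,&\hx6&=\hups^T\Q\R\Q\hups .
\end{align*}

\subsection{Evaluating the performance of calibrated portfolios}\label{ssec:perf}

To see how these forms enter, take $\bmm=\bt$ with $\sum_nt_n=N$. The centered sample covariance matrix, normalized by the target, is then $\bS_c=\bS-\hups\hups^T$. For the GMVP, set $j=0$ and $\ups=\Sig_0^{-1/2}\mathbf 1_M/\sqrt M$. For the tangency portfolio, set $j=1$ and $\ups=\Sig_0^{-1/2}\bmu$. In both cases $\bS_c$ and $\ups+j\hups$ are observable. The portfolio is proportional to $\Sig_0^{-1/2}\bw$, where, by the Sherman--Morrison formula,
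\begin{equation}\label{eq:w}
\bw=(\bS_c+\alpha\I)^{-1}(\ups+j\hups)=\Q(\ups+\lambda\hups),\qquad \lambda=\frac{j+\hx2}{1-\hx3}.
\end{equation}
Hence the criterion
\[
J(\theta)=\frac{\bw^T\R\bw}{(\ups^T\bw)^2}
\]
is a function of the six forms. It equals $M$ times the realized variance when $j=0$, and the inverse of the squared realized Sharpe ratio when $j=1$.

An investor fixes a class $\Theta$ of parameters and then picks $\hat\theta\in\Theta$ using the data. A bound on the supremum of an approximation error over $\Theta$ applies at $\hat\theta$, however it was picked. We take $\Theta$ finite to avoid questions of measurability. No constant depends on its cardinality, so the results extend to infinite classes by continuity in $\theta$.

\section{Main results: Uniform out-of-sample analysis and its limits}\label{sec:main}

We work under the following assumptions, in which $K\ge1$ is fixed.

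\begin{description}
\item[\textbf{(As1)}] $\|\R\|\le K$, $\tr\R\le KN$ and $\|\ups\|\le K$.
\item[\textbf{(As2)}] $\sqrt N\ba_n=\Phi_n(\mathbf x_n)$, where the $\mathbf x_n$ are independent standard Gaussian vectors of any dimension and the maps $\Phi_n$ are $K$-Lipschitz. As above, $\sqrt N\ba_n$ has mean zero and covariance $\R$.
\item[\textbf{(As3)}] Every $\theta\in\Theta$ satisfies $\bt\in[0,K]^N$, $\|\bmm\|\le K\sqrt N$ and $1/K\le\alpha\le K$.
\end{description}

Gaussian returns correspond to $\Phi_n=\R^{1/2}$. We call $\Theta$ \emph{nondegenerate} if $\sum_nt_n\ge N/K$ for all $\theta\in\Theta$. The size of $\Theta$ is measured by
\[
\kappa_0=\frac1{\sqrt N}+\frac1N\E\sup_{\Theta}\bl^T\bt,\qquad
\kappa=\kappa_0+\frac1N\E\sup_\Theta\bg^T\bmm+\frac1N\E\sup_\Theta\bg^T\T\bmm .
\]
If $\bmm=\bt$ or $\bmm=\mathbf 1_N$ throughout $\Theta$, then $\kappa\simeq\kappa_0$, by (\ref{eq:SF}) and (\ref{eq:comp}) in Appendix \ref{app:tech}.

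\subsection{Uniform performance analysis}

For $d\ge0$ define
\[
\chi(d)=\frac1N\sum_n\frac{t_n}{1+dt_n},\qquad \phi(d)=\frac1N\tr\big[\R(\chi(d)\R+\alpha\I)^{-1}\big].
\]
Let $\delta$ be the unique nonnegative solution of $\delta=\phi(\delta)$ (see Lemma \ref{lem:fix}). Put $\tilde\delta=\chi(\delta)$, $\Qb=(\tilde\delta\R+\alpha\I)^{-1}$ and
\[
\gamma=\frac1N\tr[\R^2\Qb^2],\qquad
\tilde\gamma=\frac1N\sum_n\frac{t_n^2}{(1+\delta t_n)^2},\qquad
\nu=\frac1N\sum_n\frac{m_n^2}{(1+\delta t_n)^2}.
\]
The equivalents found in \cite{RMP} are $\dx2=\dx5=0$ and
\[
\dx1=\ups^T\Qb\ups,\quad
\dx3=\frac\delta N\sum_n\frac{m_n^2}{1+\delta t_n},\quad
\dx4=\frac{\ups^T\Qb\R\Qb\ups}{1-\gamma\tilde\gamma},\quad
\dx6=\frac{\gamma\nu}{1-\gamma\tilde\gamma}.
\]

\begin{theorem}\label{th:ADE}
(\textit{Uniform Deterministic Equivalents}) Under (As1) to (As3), for $k=1,\dots,6$ and $1\le p\le N$,
\[
\Big\|\sup_{\theta\in\Theta}\big|\hx k(\theta)-\dx k(\theta)\big|\Big\|_{L^p}\le C\big(\kappa+\sqrt{p/N}\big).
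\]
For $k=1,4$, $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:ADE}.\end{IEEEproof}

By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $e^{-p}$.

\begin{remark}
Theorem 1 of \cite{RMP} concerns Gaussian returns and a single $\theta$, with $\bmm=\sqrt N\,\T^{1/2}\ups_N$ for a unit vector $\ups_N$. In that case $\kappa=N^{-1/2}$, and almost sure convergence follows by taking $p=\sqrt N$.
\end{remark}

\begin{remark}\label{rem:serial}
The statement for $k=1,4$ also holds for serially correlated Gaussian returns, $\A=N^{-1/2}\R^{1/2}\X\Om^{1/2}$, where $\X$ is standard Gaussian and $\|\Om\|\le K$. The equivalents are then computed from the eigenvalues of $\Om^{1/2}\T\Om^{1/2}$ in place of $\bt$, and $\kappa_0$ is unchanged. This is shown at the end of Appendix \ref{app:ADE}.
\end{remark}

\subsection{Uniformly consistent estimation and portfolio selection}

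Let
\[
\psi(d)=d\chi(d),\qquad \psi'(d)=\frac1N\sum_n\frac{t_n}{(1+dt_n)^2},\qquad \omega(d)=\frac{d^2}N\sum_n\frac{m_n^2t_n}{(1+dt_n)^2},
\]
and let $\hat\delta\ge0$ solve $\psi(\hat\delta)=N^{-1}\tr[\bS\Q]$. The estimators of \cite{RMP} are
\[
\hx4_{gce}=\frac{\ups^T\Q\bS\Q\ups}{\psi'(\hat\delta)},\qquad
\hx6_{gce}=\frac{\hups^T\Q\bS\Q\hups-\omega(\hat\delta)}{\psi'(\hat\delta)} .
\]

\begin{theorem}\label{th:GCE}
(\textit{Uniformly Consistent Estimators}) Assume (As1) to (As3) and let $\Theta$ be nondegenerate. Then $\hat\delta$ exists and is unique, and for $k=4,6$ and $1\le p\le N$,
\[
\Big\|\sup_{\theta\in\Theta}\big|\hx k_{gce}(\theta)-\hx k(\theta)\big|\Big\|_{L^p}\le C\big(\kappa+\sqrt{p/N}\big).
\]
For $k=4$, $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:GCE}.\end{IEEEproof}

We return to the portfolios of Section \ref{ssec:perf}, with both moments unknown. Let $\hat\delta_c$ solve $\psi(\hat\delta_c)=N^{-1}\tr[\bS_c(\bS_c+\alpha\I)^{-1}]$, and define the observable criterion
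\[
\hat J=\frac{(\bw^T\bS_c\bw+j)/\psi'(\hat\delta_c)-j/\chi(\hat\delta_c)^2}{\big[(\ups+j\hups)^T\bw+j-j/\chi(\hat\delta_c)\big]^2}.
\]

\begin{corollary}\label{cor:cal}
Assume (As1) to (As3) and $\|\ups\|\ge1/K$, with $\bmm=\bt$ and $\sum_nt_n=N$ throughout $\Theta$. Let $1\le p\le N$, and suppose that $\varepsilon=\kappa_0+\sqrt{p/N}\le c$. With probability at least $1-Ce^{-p}$,
\[
\sup_\Theta\Big|J-\frac{\dx4+j\dx6/\tilde\delta^2}{(\dx1)^2}\Big|+\sup_\Theta|\hat J-J|\le C\varepsilon .
\]
On this event, every minimizer $\hat\theta$ of $\hat J$ satisfies $J(\hat\theta)\le\min_\Theta J+2C\varepsilon$.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:cor}.\end{IEEEproof}

\subsection{Optimality for every class of weights}

\begin{theorem}\label{th:low}
(\textit{Matching Lower Bounds}) Let the returns be Gaussian, let $\|\ups\|=1$, and let $\Theta$ be any nondegenerate class satisfying (As3). The following hold for $N\ge N_0(K)$.

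(a) Suppose that $\R$ satisfies (As1) and $\R\succeq K^{-1}\I$. For every nonrandom $f:\Theta\to\mathbb R$,
\[
\E\sup_\Theta|\hx1-f|\ge c\kappa_0 .
\]
If moreover $\|\bmm\|_\infty\le K$ on $\Theta$, then $\E\sup_\Theta|\hx1-f|+\E\sup_\Theta|\hx2|\ge c\kappa$.

(b) Suppose that $N/K\le M\le KN$. With the infimum taken over all measurable functions $\hat f(\theta;\A)$,
\[
\inf_{\hat f}\ \sup_{\frac14\I\preceq\R\preceq4\I}\ \E\sup_\Theta|\hat f-\hx4|\ \simeq\ \kappa_0 ,
\]
and $\hx4_{gce}$ attains this order.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:low}.\end{IEEEproof}

Part (b) concerns estimation of the risk of all candidates simultaneously. It does not rule out estimating the risk of one specified selection rule by other means.

For a sequence of classes $\Theta_N$, let $\mathcal N_N(\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon\sqrt N$, centered in $\{\bt:\theta\in\Theta_N\}$, that cover this set.

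\begin{corollary}\label{cor:iff}
Let the $\Theta_N$ be nondegenerate, and assume (As1) and (As3) with $K$ fixed as $N\to\infty$.

(a) We have $\kappa_0\to0$ if and only if $\log\mathcal N_N(\varepsilon)=o(N)$ for every $\varepsilon>0$. In the settings of Theorem \ref{th:low}, this condition is therefore necessary and sufficient for $\E\sup_{\Theta_N}|\hx1-\dx1|\to0$, and for the minimax error in Theorem \ref{th:low}(b) to vanish.

(b) In place of (As2), let $\A=N^{-1/2}\R^{1/2}\X$ with $M\le KN$, where $\X$ is the upper left corner of an infinite array of i.i.d. standardized variables with finite fourth moment. If $\kappa\to0$, all the suprema in Theorems \ref{th:ADE} and \ref{th:GCE} tend to zero almost surely.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:cor}.\end{IEEEproof}

\section{Illustrations for usual weighting schemes}\label{sec:ex}

We evaluate $\kappa_0$ analytically for three families. By Theorem \ref{th:low}, the orders below cannot be improved.

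\emph{Decaying memory.} Consider all profiles with $0\le t_1\le\dots\le t_N\le K$ and $\sum_nt_n=N$. They include the rolling windows, exponential weights and power-law weights that respect the bound $K$. Summation by parts gives $\bl^T\bt\le K\max_k|\sum_{n\ge k}\ell_n|$. By Doob's inequality, the expectation of this is at most $2K\sqrt{2N}$. Hence $\kappa_0\simeq N^{-1/2}$, the same order as for a single profile, although the class has $N-1$ free parameters.

\emph{Discarding observations.} Let $\bt\in\{0,1\}^N$ have at most $k$ zeros, where $1\le k\le N/2$. Then $\E\sup\bl^T\bt$ is the expected sum of the $k$ largest of the variables $\max(-\ell_n,0)$. Thus
\[
\kappa_0\simeq\frac1{\sqrt N}+\frac kN\log\frac{eN}k .
\]
The rate $N^{-1/2}$ is kept exactly when $k=O(\sqrt N/\log N)$, and consistency exactly when $k=o(N)$. Gaussian concentration with a union bound would give only the square root of the second term. The example also shows that $\bl$ cannot be replaced by a Gaussian vector, which would produce the smaller factor $\sqrt{\log(eN/k)}$.

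\emph{Regime weights.} Split the sample into $d$ blocks of equal length, and give each block a free weight in $[1-r,1+r]$, with $0\le r\le1/2$. Then $\E\sup\bl^T\bt=rd\,\E|\ell_1+\dots+\ell_{N/d}|$, so $\kappa_0\simeq N^{-1/2}+r\sqrt{d/N}$. For $d=N$ and any fixed $r>0$, uniform consistency fails for every estimator.

\section{Conclusions}\label{sec:con}

The performance formulas of \cite{RMP} remain valid under any data-driven choice of sample weights from a class of entropy $o(N)$, and they do not hold uniformly over larger classes. For each class, the exact order of the error is the expected supremum of a linear process, which can be computed before any returns are seen. We have kept the assumption of a bounded $\|\R\|$ and have required $\alpha$ to stay away from zero. Under four moments we have proved consistency, but not a rate.

\appendices

\section{Technical preliminaries}\label{app:tech}

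\subsection{Further definitions and auxiliary relations}

\begin{lemma}\label{lem:fix}
The map $\phi$ has a unique fixed point $\delta\ge0$, and $\delta\le K^2$. Moreover, $1-\gamma\tilde\gamma\ge(1+K^3)^{-1}$, and $|d-\delta|\le(1+K^3)|d-\phi(d)|$ for all $d\ge0$.
\end{lemma}
\begin{IEEEproof}
The map $\phi$ is continuous with values in $[0,K^2]$, so it has a fixed point $\delta$ there. The resolvent identity gives $\phi(d)-\phi(\delta)=(d-\delta)\Gamma\tilde\Gamma$, where
\[
\Gamma=\frac1N\tr\big[\R^2(\chi(d)\R+\alpha\I)^{-1}\Qb\big],\qquad
\tilde\Gamma=\frac1N\sum_n\frac{t_n^2}{(1+dt_n)(1+\delta t_n)} .
\]
We have $\chi(d)\Gamma\le\delta$ and $\tilde\Gamma\le\chi(d)K/(1+\delta K)$. Hence $0\le\Gamma\tilde\Gamma\le K^3/(1+K^3)$. This gives the last claim and uniqueness. At $d=\delta$ we have $\Gamma\tilde\Gamma=\gamma\tilde\gamma$.
\end{IEEEproof}

As in \cite{RMP,L21}, forms with two resolvents will be obtained by differentiation. Fix $\B\in\{\I,\R\}$. For complex $z$ with $|z|\le r_0=1/(2K^2)$, put
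\[
\Q(z)=(\bS+\alpha\I+z\B)^{-1},\qquad \bb=\bmm/\sqrt N,\qquad \bu=\ups+\A\bb,\qquad F_\theta(z)=\bu^T\Q(z)\bu .
\]
The Hermitian part of $\Q(z)^{-1}$ is at least $\I/(2K)$. Therefore $\|\Q(z)\|\le2K$, and $\Q(z)$ has nonnegative Hermitian part. We often omit the argument $z$.

Let $\Q_n$ and $\bu_n$ be obtained from $\Q$ and $\bu$ by setting $\ba_n=\mathbf 0$. Both are independent of $\ba_n$. Put $q_n=\ba_n^T\Q_n\ba_n$ and $\pi_n=(1+t_nq_n)^{-1}$. Then $\operatorname{Re}q_n\ge0$, $|\pi_n|\le1$, and
\begin{equation}\label{eq:loo}
\Q\ba_n=\pi_n\Q_n\ba_n,\qquad \Q=\Q_n-t_n\pi_n\Q_n\ba_n\ba_n^T\Q_n .
\end{equation}

\subsection{Some useful concentration and comparison results}

A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\E f\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f\|\big\|_{L^p}$ for all $p\ge1$ (the Maurey--Pisier inequality \cite{P86}). By (As2), $\A$ is a $KN^{-1/2}$-Lipschitz image of such a vector, for the Frobenius norm. Hence, for smooth $f$,
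\begin{equation}\label{eq:MP}
\|f(\A)-\E f(\A)\|_{L^p}\le C\sqrt{p/N}\,\big\|\|\nabla f(\A)\|_F\big\|_{L^p}.
\end{equation}
For Lipschitz $f$, the same holds with the Lipschitz constant in place of the gradient. In particular, $\|\bv^T\ba_n\|_{L^4}\le C\|\bv\|/\sqrt N$ for nonrandom $\bv$.

\begin{lemma}\label{lem:norm}
Let $\mathcal G=\{\|\A\|\le8K\}$. Then $\mathbb P(\mathcal G^c)\le e^{-N}$. For fixed $a\ge0$ and $1\le p\le N$,
\[
\|(1+\|\A\|)^a\|_{L^{2p}}\le C_a,\qquad \|(1+\|\A\|)^a1_{\mathcal G^c}\|_{L^p}\le C_a\sqrt{p/N}.
\]
\end{lemma}
\begin{IEEEproof}
For a unit vector $\bv\in\mathbb R^N$ we have $\E\|\A\bv\|^2=N^{-1}\tr\R\le K$. Gaussian concentration and a $1/2$-net of the sphere give $\mathbb P(\|\A\|>2\sqrt K+2s)\le5^Ne^{-Ns^2/(2K^2)}$. Taking $s=3K$ gives the first claim, and integrating the tail gives the second. The third follows from the Cauchy--Schwarz inequality and $e^{-N/(2p)}\le\sqrt{p/N}$.
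\end{IEEEproof}

From now on, a prime on a vector or matrix, or on $\alpha$ or $\delta$, denotes its value at a second parameter $\theta'$.

\begin{theorem}\label{th:chain}
(\textit{Talagrand}) Let $\bv$ and $\bt$ be maps from a finite set $\Theta$ into Euclidean spaces. Suppose that the random variables $W_\theta$ satisfy
\[
\|W_\theta-W_{\theta'}\|_{L^p}\le\sqrt p\,\|\bv-\bv'\|+p\|\bt-\bt'\|_\infty\qquad\text{for all }p\ge1\text{ and }\theta,\theta'\in\Theta.
\]
Then, for any $\theta_0\in\Theta$ and a universal constant $C$,
\[
\E\sup_\Theta|W_\theta-W_{\theta_0}|\le C\big(\E\sup_\Theta\bg^T\bv+\E\sup_\Theta\bl^T\bt\big).
\]
\end{theorem}

This combines three published results on Talagrand's functionals $\gamma_1,\gamma_2$. Chaining with mixed tails \cite[Theorem 3.5]{D15} bounds the left side by a constant times $\gamma_2(\bv(\Theta),\|\cdot\|)+\gamma_1(\bt(\Theta),\|\cdot\|_\infty)$. The majorizing measure theorem \cite[Theorem 2.4.1]{T14} bounds the first term by $C\,\E\sup\bg^T\bv$. Its analogue for symmetric exponential variables \cite{T94}, \cite[Section 10.2]{T14} bounds the second by $C\,\E\sup\bl^T\bt$.

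We also use the Sudakov--Fernique inequality \cite[Chapter 7]{V18}: for two maps $\bv_1,\bv_2$ on $\Theta$,
\begin{equation}\label{eq:SF}
\|\bv_1-\bv_1'\|\le\|\bv_2-\bv_2'\|\ \text{ for all }\theta,\theta'\quad\Longrightarrow\quad\E\sup\bg^T\bv_1\le\E\sup\bg^T\bv_2 .
\end{equation}
Finally, $g_n\tilde g_n$ has the law of $g_n|\tilde g_n|$ and has characteristic function $(1+s^2)^{-1/2}$. Thus $\ell_n$ is distributed as the sum of two independent copies of $g_n\tilde g_n$. Jensen's inequality and subadditivity of the supremum give
\begin{equation}\label{eq:comp}
\sqrt{2/\pi}\;\E\sup\bg^T\bt\le\E\sup\sum_nt_ng_n\tilde g_n\le\E\sup\bl^T\bt\le2\,\E\sup\sum_nt_ng_n\tilde g_n .
\end{equation}

\section{Proof of Theorem \ref{th:ADE}}\label{app:ADE}

We bound the fluctuations of $F_\theta$ uniformly in $\theta$, and then compute its mean for each $\theta$.

\subsection{The fluctuations}

\begin{proposition}\label{pr:fluct}
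For $|z|\le r_0$ and $1\le p\le N$,
\[
\Big\|\sup_\Theta|F_\theta(z)-\E F_\theta(z)|\Big\|_{L^p}\le C\big(\kappa+\sqrt{p/N}\big).
\]
\end{proposition}
\begin{IEEEproof}
Let $\A^\circ$ be the Frobenius projection of $\A$ onto the convex set $\mathcal B$ of matrices with spectral norm at most $8K$. The projection is $1$-Lipschitz, so (\ref{eq:MP}) also holds for $\A^\circ$. On $\mathcal G$ we have $\A^\circ=\A$.

\emph{Step 1: deterministic estimates on $\mathcal B$.} In this proof, put $\bw=\Q\bu$ and $\bh=\A^T\bw$. Both have norm at most $C$ on $\mathcal B$. Differentiating with respect to $\A$ gives
\[
d\bw=\Q\big[d\A\,(\bb-\T\bh)-\A\T\,d\A^T\bw\big],\qquad \nabla F_\theta=2\bw(\bb-\T\bh)^T .
\]
Hence $\bw$, $\bh$ and $F_\theta$ are $C$-Lipschitz on $\mathcal B$. For two parameters,
\[
\bw-\bw'=\Q\big[\A(\bb-\bb')-\A(\T-\T')\bh'-(\alpha-\alpha')\bw'\big].
\]
It follows that $\|\bw-\bw'\|$, $\|\bh-\bh'\|$ and $\|\T\bh-\T'\bh'\|$ are at most $CD$, where
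\[
D=\|\bb-\bb'\|+|\alpha-\alpha'|+\|(\T-\T')\bh'\| .
\]
Therefore, on $\mathcal B$,
\begin{equation}\label{eq:grad}
\|\nabla(F_\theta-F_{\theta'})\|_F\le CD .
\end{equation}

\emph{Step 2: moments of $D$.} By (\ref{eq:loo}), $h_n(\A)=\pi_n(\ba_n^T\Q_n\bu_n+b_nq_n)$. By independence, $\E|\ba_n^T\Q_n\bu_n|^2\le C/N$. Also $\E|q_n|^2\le C\,\E\|\ba_n\|^4\le C$. Since $|h_n(\A^\circ)|\le C$ and $\mathbb P(\mathcal G^c)\le e^{-N}$, we obtain
\begin{equation}\label{eq:hn}
\E|h_n(\A^\circ)|^2\le C(1+m_n^2)/N .
\end{equation}
Applying this at $\theta'$ gives
\[
\E\|(\T-\T')\bh'(\A^\circ)\|\le CN^{-1/2}\big(\|\bt-\bt'\|+\|(\T-\T')\bmm'\|\big).
\]
Here $(\T-\T')\bmm'=(\T\bmm-\T'\bmm')-\T(\bmm-\bmm')$. By Step 1, the function $\|(\T-\T')\bh'\|$ is $C\|\bt-\bt'\|_\infty$-Lipschitz on $\mathcal B$. Set $\bv=(\bt,\bmm,\T\bmm,\sqrt N\alpha)\in\mathbb R^{3N+1}$. Then (\ref{eq:MP}) yields, for all $p\ge1$,
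\begin{equation}\label{eq:D}
\|D(\A^\circ)\|_{L^p}\le CN^{-1/2}\big(\|\bv-\bv'\|+\sqrt p\,\|\bt-\bt'\|_\infty\big).
\end{equation}

\emph{Step 3: chaining.} Let $W_\theta=F_\theta(\A^\circ)-\E F_\theta(\A^\circ)$. A second use of (\ref{eq:MP}), with (\ref{eq:grad}) and (\ref{eq:D}), gives for all $p\ge1$
\[
\|W_\theta-W_{\theta'}\|_{L^p}\le\frac CN\big(\sqrt p\,\|\bv-\bv'\|+p\|\bt-\bt'\|_\infty\big).
\]
Splitting $\bv$ into its four blocks and using (\ref{eq:comp}), we get $\E\sup\bg^T\bv\le CN\kappa$. Also $\E|W_{\theta_0}|\le CN^{-1/2}$ by (\ref{eq:MP}). Theorem \ref{th:chain} now gives $\E\sup|W_\theta|\le C\kappa$.

The supremum is itself a $C$-Lipschitz function of $\A^\circ$, so its $L^p$ norm is at most $C(\kappa+\sqrt{p/N})$. Finally, $\sup_\Theta|F_\theta(\A)-F_\theta(\A^\circ)|\le C(1+\|\A\|)^21_{\mathcal G^c}$, and Lemma \ref{lem:norm} completes the proof.
\end{IEEEproof}

\subsection{The means}

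The next argument is the classical leave-one-out computation. Put $H=\dx4+\dx6$, $\gamma_\B=N^{-1}\tr[\R\Qb\B\Qb]$ and
\[
H_\B=\ups^T\Qb\B\Qb\ups+\gamma_\B(\nu+\tilde\gamma H).
\]
The definitions of $\dx4$ and $\dx6$ give
\begin{equation}\label{eq:H}
H_\R=H,\qquad \nu+\tilde\gamma H=\frac{\nu+\tilde\gamma\,\ups^T\Qb\R\Qb\ups}{1-\gamma\tilde\gamma}.
\end{equation}

\begin{proposition}\label{pr:mean}
For each $\theta$ satisfying (As3), at $z=0$,
\[
\E\,\bu^T\Q\bu=\dx1+\dx3+O(N^{-1/2}),\qquad \E\,\bu^T\Q\B\Q\bu=H_\B+O(N^{-1/2}).
\]
\end{proposition}
\begin{IEEEproof}
For $|z|\le r_0$ define
\[
d(z)=\frac1N\E\tr[\R\Q(z)],\qquad\bar\pi_n=\frac1{1+t_nd(z)},\qquad\bPsi(z)=\big(\chi(d(z))\R+\alpha\I+z\B\big)^{-1}.
\]
Both $d$ and $\chi(d)$ have nonnegative real part. Hence $|\bar\pi_n|\le1$ and $\|\bPsi\|\le2K$. Also $|d|\le C$.

We first show that
\begin{equation}\label{eq:q}
\|q_n-d\|_{L^2}+\|\pi_n-\bar\pi_n\|_{L^2}\le CN^{-1/2}.
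\end{equation}
Given $\Q_n$, the variable $q_n$ has mean $N^{-1}\tr[\R\Q_n]$, and its variance is at most $C/N$ by (\ref{eq:MP}). By (\ref{eq:loo}), $|N^{-1}\tr[\R(\Q_n-\Q)]|\le C\|\ba_n\|^2/N$. The gradient of $N^{-1}\tr[\R\Q]$ is $-2N^{-1}\Q\R\Q\A\T$, whose Frobenius norm is at most $C\|\A\|/\sqrt N$. So this trace has variance at most $C/N^2$. These three bounds and $|\pi_n-\bar\pi_n|\le K|q_n-d|$ prove (\ref{eq:q}).

Let $\bv$ be a nonrandom real unit vector. By (\ref{eq:loo}), (\ref{eq:q}) and H\"older's inequality with exponents $(2,4,4)$,
\begin{align*}
\E\,\bv^T\Q\bS\bPsi\bv&=\sum_nt_n\E\big[\pi_n(\bv^T\Q_n\ba_n)(\ba_n^T\bPsi\bv)\big]\\
&=\frac1N\sum_nt_n\bar\pi_n\E\,\bv^T\Q_n\R\bPsi\bv+O(N^{-1/2})\\
&=\chi(d)\,\E\,\bv^T\Q\R\bPsi\bv+O(N^{-1/2}).
\end{align*}
The last step uses $\E|\bv^T(\Q_n-\Q)\R\bPsi\bv|\le C/N$, again from (\ref{eq:loo}). Since $\bPsi-\Q=\Q(\bS-\chi(d)\R)\bPsi$, we get $\bv^T(\E\Q-\bPsi)\bv=O(N^{-1/2})$. Summing over the eigenvectors of $\R$ and using $\tr\R\le KN$ gives
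\begin{equation}\label{eq:d}
d(z)=N^{-1}\tr[\R\bPsi(z)]+O(N^{-1/2}).
\end{equation}

Next, by (\ref{eq:loo}),
\[
F_\theta=\ups^T\Q\ups+\sum_nb_n\ba_n^T\Q(\ups+\bu)=\ups^T\Q\ups+\sum_nb_n^2\pi_nq_n+\sum_nb_n\pi_n\ba_n^T\Q_n(\ups+\bu_n).
\]
The variable $\ba_n^T\Q_n(\ups+\bu_n)$ is centered and has $L^2$ norm $O(N^{-1/2})$. By (\ref{eq:q}), its product with $\pi_n$ has mean $O(1/N)$. Moreover, $\sum_n|b_n|\le K\sqrt N$ and $|\pi_nq_n-\bar\pi_nd|\le|q_n-d|$. Hence
\begin{equation}\label{eq:EF}
\E F_\theta(z)=\ups^T\bPsi(z)\ups+\sum_n\frac{b_n^2\,d(z)}{1+t_nd(z)}+O(N^{-1/2}).
\end{equation}

At $z=0$, (\ref{eq:d}) and Lemma \ref{lem:fix} give $d(0)=\delta+O(N^{-1/2})$. Then (\ref{eq:EF}) gives the first claim.

The remainders in (\ref{eq:d}) and (\ref{eq:EF}) are holomorphic in $|z|<r_0$. By Cauchy's estimate, their derivatives at $0$ are $O(N^{-1/2})$, and the derivative $\dot d$ of $d$ at $0$ is bounded. The derivative of $\chi$ at $\delta$ is $-\tilde\gamma$. Differentiating (\ref{eq:d}) and (\ref{eq:EF}) at $0$ therefore gives
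\begin{align*}
\dot d&=\gamma\tilde\gamma\,\dot d-\gamma_\B+O(N^{-1/2}),\\
\E\,\bu^T\Q\B\Q\bu&=\ups^T\Qb\B\Qb\ups-\dot d\,\big(\tilde\gamma\,\ups^T\Qb\R\Qb\ups+\nu\big)+O(N^{-1/2}).
\end{align*}
Since $1-\gamma\tilde\gamma\ge c$, we can solve for $\dot d$. The second claim follows from (\ref{eq:H}).
\end{IEEEproof}

\subsection{The six terms}

Cauchy's formula writes $\bu^T\Q\B\Q\bu$ as $-(2\pi i)^{-1}\oint F_\theta(z)z^{-2}dz$ over the circle $|z|=r_0/2$. Minkowski's inequality and Propositions \ref{pr:fluct} and \ref{pr:mean} then give
\begin{equation}\label{eq:master}
\Big\|\sup_\Theta\big|\bu^T\Q\bu-\dx1-\dx3\big|\Big\|_{L^p}+\Big\|\sup_\Theta\big|\bu^T\Q\B\Q\bu-H_\B\big|\Big\|_{L^p}\le C\big(\kappa+\sqrt{p/N}\big).
\end{equation}
Take $\B=\R$. Replacing every $\bmm$ by $\mathbf 0$ turns $\kappa$ into $\kappa_0$ and gives the cases $k=1,4$. Taking $\ups=\mathbf 0$ gives $k=3,6$. The cases $k=2,5$ follow by subtraction, because $\bu^T\Q\bu=\hx1+2\hx2+\hx3$ and $\bu^T\Q\R\Q\bu=\hx4+2\hx5+\hx6$. This proves Theorem \ref{th:ADE}.

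In the setting of Remark \ref{rem:serial}, (\ref{eq:MP}) and Lemma \ref{lem:norm} hold after enlarging $K$. Proposition \ref{pr:fluct} otherwise used independence of the columns only for (\ref{eq:hn}). When $\bmm=\mathbf 0$, $h_n(\A^\circ)$ is an odd, $C$-Lipschitz function of $\A$. It is therefore centered, and (\ref{eq:hn}) follows from (\ref{eq:MP}). For each fixed $\theta$, rotation invariance of $\X$ reduces the means to Proposition \ref{pr:mean}, with the eigenvalues of $\Om^{1/2}\T\Om^{1/2}$ as weights.

\section{Proof of Theorem \ref{th:GCE}}\label{app:GCE}

Here $z=0$. By (\ref{eq:loo}),
\[
V:=\frac1N\tr[\bS\Q]=\frac1N\sum_nt_n\ba_n^T\Q\ba_n=\frac1N\sum_n\frac{t_nq_n}{1+t_nq_n}\le\psi(\max_nq_n).
\]
The function $\psi$ is strictly increasing with $\psi(0)=0$. So $\hat\delta$ exists, is unique, and is at most $\max_nq_n\le K\|\A\|^2$.

The variable $\ba_n^T\Q\ba_n$ equals $\hx3$ for $\bmm=\sqrt N\be_n$, and its equivalent is $\delta/(1+\delta t_n)$. The class obtained from $\Theta$ by using this $\bmm$ throughout has $\kappa\le\kappa_0+KN^{-1/2}$. Applying Theorem \ref{th:ADE} for each $n$ and averaging, we get
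\begin{equation}\label{eq:V}
\Big\|\sup_\Theta|V-\psi(\delta)|\Big\|_{L^p}\le C\big(\kappa_0+\sqrt{p/N}\big).
\end{equation}
Nondegeneracy gives $\psi'(d)\ge K^{-1}(1+Kd)^{-2}$. Hence $|\hat\delta-\delta|\le C|V-\psi(\delta)|$ on $\mathcal G$.

Next, $\Q\bS\Q=\Q-\alpha\Q^2$. The definitions give
\[
\Qb-\alpha\Qb^2=\tilde\delta\,\Qb\R\Qb,\quad\alpha\gamma_\I=\delta-\tilde\delta\gamma,\quad\tilde\delta-\delta\tilde\gamma=\psi'(\delta),\quad\dx3-\delta\nu=\omega(\delta).
\]
Together with $H_\R=H$, these yield
\[
\dx1+\dx3-\alpha H_\I=\tilde\delta\,\ups^T\Qb\R\Qb\ups+\dx3-(\delta-\tilde\delta\gamma)(\nu+\tilde\gamma H)=\psi'(\delta)H+\omega(\delta).
\]
By (\ref{eq:master}) with $\B=\I$,
\begin{equation}\label{eq:plug}
\Big\|\sup_\Theta\big|\bu^T\Q\bS\Q\bu-\psi'(\delta)H-\omega(\delta)\big|\Big\|_{L^p}\le C\big(\kappa+\sqrt{p/N}\big).
\end{equation}

Let $\hat H=(\bu^T\Q\bS\Q\bu-\omega(\hat\delta))/\psi'(\hat\delta)$. On bounded intervals, $\omega$ and $1/\psi'$ are bounded and Lipschitz, uniformly in $\theta$. So on $\mathcal G$, $|\hat H-H|$ is at most $C$ times the sum of the errors in (\ref{eq:V}) and (\ref{eq:plug}). On $\mathcal G^c$ it is at most $C(1+\|\A\|)^8$, and Lemma \ref{lem:norm} applies. Thus $\|\sup_\Theta|\hat H-H|\|_{L^p}\le C(\kappa+\sqrt{p/N})$. To finish, take $\bmm=\mathbf 0$ for $k=4$ or $\ups=\mathbf 0$ for $k=6$, and apply Theorem \ref{th:ADE}.

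\section{Proof of Theorem \ref{th:low}}\label{app:low}

\subsection{Reduction to a diagonal chaos}

After a rotation we may assume $\ups=\be_1$. Let $\bet^T$ be the first row of $\A$, and let $\Z$ consist of the other rows. Define
\[
\Q_Z=(\Z\T\Z^T+\alpha\I)^{-1},\quad \bG=\Z^T\Q_Z\Z,\quad \bP=\T-\T\bG\T,\quad\hat\bbeta=\Q_Z\Z\T\bet .
\]
Then $\mathbf 0\preceq\bP\preceq\T$, and block inversion gives
\begin{equation}\label{eq:schur}
\hx1=\frac1{\alpha+\bet^T\bP\bet},\qquad \Q\be_1=\hx1\begin{pmatrix}1\\-\hat\bbeta\end{pmatrix},\qquad\A^T\Q\be_1=\hx1(\I-\bG\T)\bet .
\end{equation}
In particular, $\hx1\ge(K+K\|\bet\|^2)^{-1}$ for every $\theta$.

\begin{lemma}\label{lem:minor}
Let $\Z$ have independent $\mathcal N(\mathbf 0,\R_Z/N)$ columns, with $\R_Z$ satisfying (As1), and let $\delta_Z$ be the corresponding value of $\delta$. Then $\E\bG$ and $\E\bP$ are diagonal, and
\begin{equation}\label{eq:G}
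\E G_{nn}=\frac{\delta_Z}{1+\delta_Zt_n}+O(N^{-1/2}).
\end{equation}
If $\Theta$ is nondegenerate, then
\[
\Lambda:=\frac1N\E\sup_\Theta\big|\bg^T(\E\bP)\tilde\bg\big|\ge c\kappa_0 .
\]
\end{lemma}
\begin{IEEEproof}
Changing the sign of column $n$ preserves the law of $\Z$, and it changes the sign of the off-diagonal entries in row $n$ of $\bG$. So both expectations are diagonal. Proposition \ref{pr:mean} with $\ups=\mathbf 0$ and $\bb=\be_n$ gives (\ref{eq:G}). It follows that $\E P_{nn}=s_n+O(N^{-1/2})$, where $s_n=t_n/(1+\delta_Zt_n)$.

For two parameters we have the identity
\[
t_n-t_n'=(1+\delta_Zt_n)(1+\delta_Z't_n')\big[s_n-s_n'+s_ns_n'(\delta_Z-\delta_Z')\big].
\]
Hence $|t_n-t_n'|\le C(|s_n-s_n'|+|\delta_Z-\delta_Z'|)$. Given $\tilde\bg$, apply (\ref{eq:SF}) with $\bv_1=(t_n\tilde g_n)_n$ and $\bv_2=C\big((s_n\tilde g_n)_n,\|\tilde\bg\|\delta_Z\big)$. Since $0\le\delta_Z\le K^2$, this gives
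\[
\E\sup\sum_nt_ng_n\tilde g_n\le C\,\E\sup\sum_ns_ng_n\tilde g_n+C\sqrt N .
\]
By (\ref{eq:comp}), $\kappa_0\le C(\Lambda+N^{-1/2})$.

It remains to show $\Lambda\ge cN^{-1/2}$. Fix one $\theta$. By (\ref{eq:loo}) applied to $\Z$, we have $P_{nn}=t_n/(1+t_nq_n)$ with $\E q_n\le K^2$. So $\E P_{nn}\ge ct_n$ by Jensen's inequality. A second use of Jensen's inequality, together with nondegeneracy, gives
\[
\E|\bg^T(\E\bP)\tilde\bg|=\sqrt{2/\pi}\;\E\|(\E\bP)\tilde\bg\|\ge(2/\pi)\|\E\bP\|_F\ge c\sqrt N .
\]
\end{IEEEproof}

Below we repeatedly insert or remove the indicator of an event of probability at least $1-Ce^{-cN}$. Whenever we remove one, the integrand has bounded second moment, by Lemma \ref{lem:norm} and Gaussian moment bounds. The Cauchy--Schwarz inequality then bounds the cost by $Ce^{-cN}$.

\subsection{Deterministic approximations}

Gaussian regression gives $\bet=\Z^T\bbeta+\sigma\beps/\sqrt N$. Here $\bbeta$ is nonrandom, $\sigma^2=1/[\R^{-1}]_{11}\ge1/K$, and $\beps$ is standard Gaussian and independent of $\Z$. Replace $\beps$ by an independent copy $\tilde\beps$, keeping $\Z$, and call the resulting quantities $\tilde\bet$ and $\tilde\xi^{(1)}$. Let $\Delta_1=\E\sup|\hx1-f|$. By the triangle inequality and (\ref{eq:schur}),
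\[
2\Delta_1\ge\E\sup|\hx1-\tilde\xi^{(1)}|\ge c\,\E\sup\big|\bet^T\bP\bet-\tilde\bet^T\bP\tilde\bet\big|-Ce^{-cN}.
\]
By Jensen's inequality, we may average over $\Z$ inside the absolute value. The terms $\bbeta^T\Z\bP\Z^T\bbeta$ cancel, and the cross terms are odd in $\Z$. What remains is
\[
\frac{\sigma^2}N\sum_n(\E P_{nn})(\epsilon_n^2-\tilde\epsilon_n^2)=\frac{2\sigma^2}N\bg^T(\E\bP)\tilde\bg,\qquad\bg=\frac{\beps+\tilde\beps}{\sqrt2},\quad\tilde\bg=\frac{\beps-\tilde\beps}{\sqrt2}.
\]
Lemma \ref{lem:minor} gives $\Delta_1\ge c\kappa_0-Ce^{-cN}$. Since $\kappa_0\ge N^{-1/2}$, this proves the first claim of (a).

Now let $\|\bmm\|_\infty\le K$ and $\Delta_2=\E\sup|\hx2|$. By (\ref{eq:schur}), $\hx2=\hx1\bmm^T(\I-\bG\T)\bet/\sqrt N$. Bound $\hx1$ from below on $\mathcal G$, and average over $\Z$ as before, using (\ref{eq:G}). With $r_n=m_n/(1+\delta_Zt_n)$, this gives
\[
\Delta_2\ge\frac cN\E\sup\bg^T\mathbf r-CN^{-1/2}.
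\]
Both $m_n$ and $t_nm_n$ are polynomials in the bounded variables $(r_n,t_n,\delta_Z)$. Apply (\ref{eq:SF}) with $\bv_1=\bmm$ or $\T\bmm$, and $\bv_2=C(\mathbf r,\bt,\sqrt N\delta_Z)$. With (\ref{eq:comp}), we obtain $\kappa\le C(\Delta_2+\kappa_0)\le C(\Delta_2+\Delta_1)$. This completes (a).

\subsection{Arbitrary estimators}

The upper bound in (b) is Theorem \ref{th:GCE}, with $4K$ in place of $K$. For the lower bound, fix $\hat f$ and let $\Delta$ be its worst-case error. It suffices to prove
\begin{equation}\label{eq:two}
\Delta\ge cN^{-1/2}\qquad\text{and}\qquad\Delta\ge c\kappa_0-CN^{-1/2}.
\end{equation}

For the first bound we use Le Cam's method. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $\A$ under $\R=\I$ and $\R=\I+N^{-1/2}\be_1\be_1^T$. The Kullback--Leibler divergence of $\mathbb P_1$ from $\mathbb P_0$ is at most $1/4$, so their total variation distance is at most $1/2$. For the same $\A$ and $\theta$, the two values of $\hx4$ differ by $N^{-1/2}(\hx1)^2$. This is at least $cN^{-1/2}$ on the event $\{\|\bet\|^2\le4\}$, which has $\mathbb P_0$-probability at least $3/4$. Integrating over this event against $\min(d\mathbb P_0,d\mathbb P_1)$ gives $2\Delta\ge cN^{-1/2}/4$.

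For the second bound, take
\[
\R=\begin{pmatrix}1+\|\bbeta\|^2&\bbeta^T\\\bbeta&\I\end{pmatrix},\qquad\bbeta\sim\mathcal N\Big(\mathbf 0,\frac1{4M}\I_{M-1}\Big).
\]
This matrix lies between $\I/4$ and $4\I$ when $\|\bbeta\|\le1$, an event of probability at least $1-e^{-M/2}$. In this model, $\Z$ has i.i.d. $\mathcal N(0,1/N)$ entries and $\bet=\Z^T\bbeta+\beps/\sqrt N$, with $\bbeta,\Z,\beps$ independent. By (\ref{eq:schur}),
\[
\hx4=(\hx1)^2\big(1+\|\bbeta-\hat\bbeta\|^2\big),
\]
where $\hx1$ and $\hat\bbeta$ depend only on $\A$ and $\theta$.

Given $\A$, the vector $\bbeta$ is Gaussian with covariance $(4M\I+N\Z\Z^T)^{-1}$. For a large enough $C$, the event $\mathcal G_1=\{\|\A\|\le C\}$ has probability at least $1-Ce^{-cN}$. On $\mathcal G_1$, this covariance is at least $c\I/N$, and $\hx1\ge c$ for all $\theta$.

Let $\tilde\bbeta$ be a conditionally independent copy of $\bbeta$ given $\A$. The pairs $(\bbeta,\A)$ and $(\tilde\bbeta,\A)$ have the same law. Let $\mathcal G_2=\{\|\bbeta\|\le1,\|\tilde\bbeta\|\le1\}$. The triangle inequality eliminates $\hat f$ and gives
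\[
2\Delta\ge c\,\E\Big[1_{\mathcal G_1\cap\mathcal G_2}\sup\big|\|\bbeta\|^2-\|\tilde\bbeta\|^2-2(\bbeta-\tilde\bbeta)^T\hat\bbeta\big|\Big].
\]
Since $\operatorname{var}\|\bbeta\|^2\le C/N$, it follows that
\[
\Delta\ge c\,\E\big[1_{\mathcal G_1}\sup|(\bbeta-\tilde\bbeta)^T\hat\bbeta|\big]-CN^{-1/2}.
\]
Given $\A$ in $\mathcal G_1$, the vector $\bbeta-\tilde\bbeta$ is distributed as $cN^{-1/2}\tilde\bg$ plus an independent centered Gaussian vector. By Jensen's inequality, with $\tilde\bg$ independent of everything else,
\[
\Delta\ge cN^{-1/2}\,\E\sup|\tilde\bg^T\Q_Z\Z\T\bet|-CN^{-1/2}.
\]

Next we average over $\bbeta$ inside the absolute value, which replaces $\bet$ by $\beps/\sqrt N$. By rotation invariance of $\Z$, we may then replace $\tilde\bg$ by $\|\tilde\bg\|\be_1$. As $M\ge N/K$, we have $\E\|\tilde\bg\|\ge c\sqrt N$. Thus
\[
\Delta\ge c\,\E\sup\big|N^{-1/2}\be_1^T\Q_Z\Z\T\beps\big|-CN^{-1/2}.
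\]
Write the first row of $\Z$ as $\bg^T/\sqrt N$, and let $\bP_*$ be the matrix $\bP$ formed from the remaining rows of $\Z$. The last identity in (\ref{eq:schur}), applied to $\Z$ in place of $\A$, gives
\[
N^{-1/2}\be_1^T\Q_Z\Z\T\beps=\frac{\bg^T\bP_*\beps/N}{\alpha+\bg^T\bP_*\bg/N}.
\]
On the event $\{\|\bg\|^2\le4N\}$, the denominator is at most $5K$. The matrix $\bP_*$ is independent of $(\bg,\beps)$. Averaging over it and applying Lemma \ref{lem:minor} proves the second bound in (\ref{eq:two}).

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Corollary \ref{cor:cal}}

Here $\kappa\simeq\kappa_0$. Write $a\approx b$ when $\sup_\Theta|a-b|\le C\varepsilon$. With probability at least $1-Ce^{-p}$, the event $\mathcal G$ holds and the errors in Theorem \ref{th:ADE}, (\ref{eq:V}) and (\ref{eq:plug}) are all at most $C\varepsilon$. We include (\ref{eq:plug}) for each of $\bu=\ups$, $\hups$ and $\ups+\hups$, so that also $\ups^T\Q\bS\Q\hups\approx0$. We work on this event.

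Since $\bmm=\bt$ has average one, direct computation gives
\[
1-\dx3=\tilde\delta\ge c,\qquad\omega(\delta)=1-2\tilde\delta+\psi'(\delta).
\]
For small $\varepsilon$, (\ref{eq:w}) then yields $\lambda\approx j/\tilde\delta$ and
\[
\ups^T\bw\approx\dx1\ge c,\qquad\hups^T\bw\approx j/\tilde\delta-j,\qquad\bw^T\R\bw\approx\dx4+j\dx6/\tilde\delta^2 .
\]
This gives the equivalent of $J$. Moreover,
\begin{align*}
\bw^T\bS_c\bw=\bw^T\bS\bw-(\hups^T\bw)^2
&\approx\psi'(\delta)\,\bw^T\R\bw+j\,\frac{\omega(\delta)-(1-\tilde\delta)^2}{\tilde\delta^2}\\
&=\psi'(\delta)\big(\bw^T\R\bw+j/\tilde\delta^2\big)-j .
\end{align*}
Finally, $\mathbf 0\preceq\bS_c\preceq\bS$, and the difference has rank at most one. By eigenvalue interlacing, $N^{-1}\tr[\bS_c(\bS_c+\alpha\I)^{-1}]$ lies in $[V-1/N,V]$. So $\hat\delta_c$ is well defined and $\hat\delta_c\approx\delta$. Substituting into the definition of $\hat J$ gives $\hat J\approx J$, and the oracle inequality follows.

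\subsection{Corollary \ref{cor:iff}}

(a) Put $L=N^{-1}\log\mathcal N_N(\varepsilon)$. Sudakov's minoration \cite[Chapter 7]{V18} and (\ref{eq:comp}) give $\varepsilon\sqrt L\le C\kappa_0$. Conversely, replace each $\bt$ by the nearest center of a minimal cover. The bound $\E\|\bl\|\le\sqrt{2N}$ and Bernstein's inequality for the centers give $\kappa_0\le C(N^{-1/2}+\varepsilon+\sqrt L+L)$. The remaining claims follow from Theorems \ref{th:ADE} and \ref{th:low}.

(b) Represent the array as $X_{in}=\varphi(g_{in})$ with i.i.d. standard Gaussian $g_{in}$. Bounded Lipschitz functions are dense in Gaussian $L^2$. So for each $\varepsilon\in(0,1)$ there is a bounded Lipschitz $\varphi_\varepsilon$, standardized to mean zero and variance one, with $\|\varphi-\varphi_\varepsilon\|_{L^2}\le\varepsilon$.

The corresponding matrix $\A_\varepsilon$ satisfies (As2) with the same $\R$ and a constant depending on $\varepsilon$. By Theorems \ref{th:ADE} and \ref{th:GCE} with $p=\sqrt N$, and the Borel--Cantelli lemma, its suprema vanish almost surely.

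For a centered i.i.d. array with variance $s^2$ and finite fourth moment, the norm of the $\lceil KN\rceil\times N$ corner divided by $\sqrt N$ tends almost surely to $s(1+\sqrt K)$ \cite{YBK88}. Hence, almost surely, $\limsup\|\A\|\le C$ and $\limsup\|\A-\A_\varepsilon\|\le C\varepsilon$.

On bounded sets, the six forms, $\bu^T\Q\bS\Q\bu$ and $V=N^{-1}\sum_nt_n\ba_n^T\Q\ba_n$ are Lipschitz in $\A$ for the spectral norm, uniformly in $\theta$ and $N$. By the bounds on $\hat\delta$ and $\psi'$ in Appendix \ref{app:GCE}, so are $\hat\delta$ and the two estimators. These Lipschitz constants do not depend on $\varepsilon$. Each supremum for $\A$ therefore has upper limit at most $C\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence completes the proof.

\end{document}
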